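# How Many Outliers Force a Changepoint? Sharp Robustness Thresholds for Bayesian On-line Changepoint Detection with β-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much contamination Bayesian On-line Changepoint Detection with β-divergences can withstand. Knoblauch, Jewson and Damoulas showed that, given a lower bound on the predictive variance, the hazard $h$ can be set so that one outlier cannot tip the one-step odds towards a changepoint (CP). We control the entire run-length posterior at all times up to $T$, assume no variance bound, and let an adaptive adversary replace $k+\varepsilon n$ of any $n$ consecutive observations. For Gaussian linear regression, spurious CPs are excluded if and only if $\log(1/h)$ is at least of order
$$k^{1+\gamma}+\varepsilon^2T+(\log T/\log\log T)^{1+\gamma},$$
with an explicit exponent $\gamma>0$. When the first term dominates and the stream starts cleanly, we find the exact constant. We also bound the delay in detecting true CPs. All results hold for both exact and variational parameter posteriors.

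## 1 Introduction

Bayesian On-line Changepoint Detection (BOCPD) [1, 10] segments a data stream by maintaining a posterior on the time since the last CP. Its standard form mistakes outliers for CPs. Knoblauch, Jewson and Damoulas [12] addressed this with General Bayesian Inference [5], replacing the log score by the score of the β-divergence [4] in both the parameter and the run-length update. Their Theorem 1 says that, for Bayesian Linear Regression (BLR) and a suitable hazard, no single observation makes a CP more likely than continuation of the current run. It covers one observation and one step, and assumes a lower bound on the data-dependent predictive variance.

Later guarantees concern other quantities or other algorithms. Altamirano et al. [3] bound the influence function of the parameter posterior in a score-matching variant of BOCPD. Yiu et al. [15] show that a contaminated batch of fixed size has bounded influence in an infinite hidden Markov model. Outside the Bayesian setting, Fearnhead and Rigaill [11] had shown that a bounded loss forces a minimum segment length proportional to the penalty. Li and Yu [13] and Tang et al. [14] construct near-minimax detectors for randomly placed outliers, with the contamination level as an input. We know of no result that gives the number of outliers a run-length posterior tolerates.

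We answer this question for the inference procedure of [12], in three steps:

1. **Bursts:** We extend the guarantee of [12] from one arbitrary observation to $k$. The required log-hazard is asymptotically $c_*k^{1+\gamma}$, with explicit $c_*$ and $\gamma$. The linear law of [11] therefore does not carry over.
2. **Whole streams:** Our main result removes the variance bound and covers all segmentations, all times and adaptively placed outliers. Upper and lower bounds match. A polylogarithmic log-hazard already withstands more than $\sqrt T$ suitably spread outliers.
3. **Detection:** Under the same contamination, a true change of size $\Delta$ is found within order $\log(1/h)/\Delta^2$ steps.

Section 2 sets up the procedure and treats bursts. Section 3 gives the main theorem and the delay bound, and Section 4 draws the consequences for the hazard. All proofs are in the Appendix.

## 2 BOCPD with β-Divergences

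The BLR model for $y_i\in\mathbb R^d$ is $f_{\theta,i}=\mathcal N(X_i\mu,\tau^{-1}I_d)$, where $\theta=(\mu,\tau)\in\mathbb R^p\times(0,\infty)$. The regressors are deterministic and bounded. For some $\lambda_0,n_0>0$, they satisfy $\sum_{i\in I}X_i^\top X_i\succeq\lambda_0|I|I_p$ on all intervals $I$ with $|I|\ge n_0$.

Under $\mathrm{NIG}(a,b,\bar\mu,\Sigma)$, the precision $\tau$ is Gamma with shape $a$ and rate $b$, and $\mu\mid\tau\sim\mathcal N(\bar\mu,\Sigma/\tau)$. The prior is $\pi_0=\mathrm{NIG}(a_0,b_0,\mu_0,\Sigma_0)$.

### 2.1 The parameter posterior

The score of a density $f$ at $y$ is
$$S_\beta(f,y)=\frac{f(y)^\beta}{\beta}-\frac1{1+\beta}\int f^{1+\beta}.$$
For an interval $I$, put
$$L_I(\theta)=\sum_{i\in I}S_{\beta_{\rm p}}(f_{\theta,i},y_i),\qquad \mathrm{ELBO}(q)=\mathbb E_qL_I-\mathrm{KL}(q\|\pi_0).$$
We set $q_\emptyset=\pi_0$ and allow either version of the posterior $q_I$ considered in [12]:

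- **Exact:** $q_I\propto\pi_0e^{L_I}$.
- **Variational:** $q_I$ is an NIG law with shape $a\ge1$, chosen measurably from the data in $I$, whose ELBO is within $1$ of the supremum over such laws. The implementation in [12] imposes this shape constraint too.

A run that started at $s$ predicts $y_i$ by $\hat f_{s,i}=\int f_{\theta,i}\,q_{[s,i-1]}(d\theta)$.

### 2.2 The run-length posterior

Let the hazard $h\le1/2$ be constant in time, and put $\Lambda=\log\frac{1-h}h$. Unrolling the recursion of [12], the segmentation $1=s_0<\dots<s_J<s_{J+1}=t+1$ has posterior weight proportional to
$$\exp\Big\{-J\Lambda+\sum_{j=0}^J\sum_{i=s_j}^{s_{j+1}-1}S_{\beta_{\rm rlm}}(\hat f_{s_j,i},y_i)\Big\}.\tag{1}$$
The run-length is $r_t=t-s_J$.

We assume $0<\beta_{\rm rlm}\le1$ and $0<\beta_{\rm p}<2/d$. The first range is the one recommended in [12]. Some restriction like the second is needed: for $\beta_{\rm p}>2/d$, the exact posterior is improper after one observation in the range of $X_i$. Define
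$$A_\beta=(2\pi)^{-d\beta/2}\Big(\frac1\beta-(1+\beta)^{-1-d/2}\Big),\qquad 
\gamma=\frac{d\beta_{\rm rlm}}{2-d\beta_{\rm p}},\qquad 
c_*=\frac{A_{\beta_{\rm rlm}}}{1+\gamma}\Big(\frac{d\beta_{\rm p}A_{\beta_{\rm p}}}{2b_0}\Big)^{\gamma}.$$

### 2.3 Quantifying robustness to bursts

We begin in the setting of [12], where the data are arbitrary. For Student's $t$ predictives, the variance bound assumed there implies an upper bound on the predictive density, and we state the assumption in that form.

**Theorem 1.** *Condition on $r_t=r$, and suppose that this run's predictive densities at times $t+1,\dots,t+k$ are bounded by $\bar f$. For every $\eta>0$ there is a constant $C$, independent of $k,r,t$ and the data, such that $\Lambda\ge(1+\eta)c_*k^{1+\gamma}+C$ implies*
$$\frac{p(r_{t+k}=r+k\mid y_{1:t+k},\,r_t=r)}{p(r_{t+k}<k\mid y_{1:t+k},\,r_t=r)}\ge1.$$
*If $\Lambda\le(1-\eta)c_*k^{1+\gamma}-C$ and $y_i=X_i\mu_0$ for $t<i\le t+k$, the inequality fails.*

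The worst burst consists of points that agree with each other. After $j$ such points, a new run has precision of order $j^{2/(2-d\beta_{\rm p})}$ and earns a score of order $j^\gamma$ on the next one. This is a Bayesian counterpart of the scale implosion that Basu et al. [4] noted for the minimum β-divergence estimator. Here the prior limits the speed of the collapse.

## 3 Robustness over the Whole Stream

### 3.1 Adaptive contamination

Let $z_i\sim f_{\theta^*,i}$, $i\le T$, be independent clean observations, with $\theta^*$ in a fixed compact set $\Theta_0$. The algorithm sees $y_i$ in place of $z_i$, and the outliers are $O=\{i:y_i\ne z_i\}$.

A **$(k,\varepsilon)$-adversary** chooses $y_i$ after seeing $z_1,\dots,z_i$, possibly at random, subject to
$$|O\cap I|\le k+\varepsilon|I|\quad\text{for every interval }I.\tag{2}$$
Formally, $(z_i,y_i)$ is adapted to a filtration $(\mathcal F_i)$, and $z_i$ is independent of $\mathcal F_{i-1}$. Constraint (2) is the burst-and-rate constraint of network calculus [9]. For $\varepsilon=0$ it allows any $k$ outliers.

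From here on, constants may depend on $d,p,\beta_{\rm p},\beta_{\rm rlm}$, the prior, the design bounds and $\Theta_0$.

### 3.2 The threshold for spurious CPs

Write
$$\Omega_t=\frac{p(r_t<t-1\mid y_{1:t})}{p(r_t=t-1\mid y_{1:t})},\qquad \ell_T=\frac{\log T}{\log\log T}.$$
Thus $\Omega_t$ is the posterior odds that any CP has occurred by time $t$.

**Theorem 2.** *There are constants $c,C>0$ with the following property. Let $T\to\infty$, and let $\Lambda$, $\varepsilon=o(1)$ and the integer $1\le k=o(T)$ depend on $T$. Put*
$$Q=k^{1+\gamma}+\varepsilon^2T+\ell_T^{1+\gamma}.$$

*(i) If $\Lambda\ge CQ$, then for large $T$ and every $(k,\varepsilon)$-adversary, $\max_{t\le T}\Omega_t\le1/T$ with probability at least $1-1/T$.*

*(ii) If $\Lambda\le cQ$, then some $(k,\varepsilon)$-adversary achieves $\max_{t\le T}\Omega_t\ge T$ with probability tending to one.*

*(iii) Suppose that $\varepsilon^2T+\ell_T^{1+\gamma}=o(k^{1+\gamma})$ and that adversaries must leave the first $C(k+\log T)$ observations untouched. For every fixed $\eta>0$, the conclusion of (i) holds if $\Lambda\ge(1+\eta)c_*k^{1+\gamma}$, and that of (ii) holds if $\Lambda\le(1-\eta)c_*k^{1+\gamma}$.*

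No assumption is made on any predictive variance. By (1), given a CP at time $s$, the posterior of later CPs depends only on the data from $s$ onwards. The theorem therefore applies to each stationary stretch of a longer stream, conditionally on its starting point.

The three terms of $Q$ have different causes. The first is the burst of Theorem 1. The second comes from sparse outliers that imitate a change of size proportional to $\varepsilon$. The third needs no outliers, because clean data contain tight clusters of length of order $\ell_T$.

### 3.3 Detecting true CPs

A small hazard is useful only if real changes are still found.

**Theorem 3.** *There are constants $c_0,C_0>0$ such that the following holds for large $T$. Let the clean parameter change from $\theta^*\in\Theta_0$ to $\theta'\in\Theta_0$ after time $t_0$, and let $\Delta=|\theta'-\theta^*|>0$. Put*
$$n=\Big\lceil C_0\,\frac{\Lambda+(k+\ell_T+\varepsilon\log T)^{1+\gamma}}{\Delta^2}\Big\rceil .$$
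*If $\varepsilon\le c_0\Delta$ and $C_0n\le t_0\le T-n$, then for every $(k,\varepsilon)$-adversary, $\Omega_{t_0+n}\ge T$ with probability at least $1-1/T$.*

## 4 Choice of the Hazard

**For a given contamination.** The choice $\Lambda=CQ$ excludes spurious CPs, and no choice of smaller order does. With it, the delay in Theorem 3 is $O(\Lambda/\Delta^2)$.

**For a given hazard.** Let $\ell_T^{1+\gamma}\ll\Lambda\ll T$. After a clean start, the smallest number of outliers that forces a CP is
$$(1+o(1))\,(\Lambda/c_*)^{1/(1+\gamma)}.$$
For $\beta_{\rm p}=\beta_{\rm rlm}=\beta$ the exponent is $1-d\beta/2$. For the initial values of the air pollution study in [12] ($d=29$, $\beta_{\rm p}=0.005$, $\beta_{\rm rlm}=0.1$), it evaluates to about $0.39$. If the outliers are spread out as in (2), the tolerated number is much larger, of order $\sqrt{\Lambda T}$. No $\Lambda=o(T)$ tolerates a constant fraction.

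## 5 Conclusion

We have replaced the single-outlier guarantee for BOCPD with β-divergences by a threshold that is sharp in the burst size, the contamination rate and the horizon. The analysis assumes fixed regressors, fixed β's and no pruning, and Theorems 2 and 3 assume Gaussian clean data. Only $c_*$ is explicit among the constants, so the inequality of [12] remains the one to evaluate numerically when $k=1$. Autoregressions, where outliers also enter the regressors, are left open.

# Appendix

## A Preliminaries

We abbreviate $\beta=\beta_{\rm rlm}$, $S=S_\beta$, $A=A_{\beta_{\rm p}}$, $u=d\beta_{\rm p}/2\in(0,1)$ and $v=d\beta/2$. The constants $c,C>0$ may change from line to line.

Every density satisfies $|S(f,y)|\le\|f\|_\infty^\beta/\beta$. Gaussian integration gives
$$S_{\beta_{\rm p}}(f_{\theta,i},y)=B\tau^u\big(e_i(\theta,y)-\kappa\big),\qquad e_i(\theta,y)=e^{-\beta_{\rm p}\tau|y-X_i\mu|^2/2},\tag{3}$$
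where $B=(2\pi)^{-u}/\beta_{\rm p}$, $\kappa=\beta_{\rm p}(1+\beta_{\rm p})^{-1-d/2}\in(0,1)$ and $B(1-\kappa)=A$. Define
$$\tau_M=(uAM/b_0)^{1/(1-u)},\qquad\text{so that}\qquad A_\beta\tau_M^v=(1+\gamma)c_*M^\gamma .$$

**Standard tools.** We use the following facts; see [6, 7].

- *Donsker–Varadhan:* $\mathbb E_q\psi-\mathrm{KL}(q\|\pi_0)\le\log\mathbb E_{\pi_0}e^\psi$, with equality for $q\propto\pi_0e^\psi$.
- *Borell's lemma:* if $\xi$ has a log-concave law and $\mathbb P(|\xi|\le x)\ge0.8$, then $(\mathbb E|\xi|^j)^{1/j}\le C_jx$ for all $j\ge1$.

We also use two consequences of Ville's inequality for exponential supermartingales.

- **(M1)** Let $\xi_i$ be martingale differences with predictable bounds $|\xi_i|\le x_i$, and fix $\lambda>0$. With probability at least $1-2T^{-4}$, $|\sum_{i\le t}\xi_i|\le\lambda\sum_{i\le t}x_i^2+4\lambda^{-1}\log T$ for all $t$.
- **(M2)** If adapted indicators have conditional means at most $\alpha$, then with probability at least $1-e^{-x}$, the first $n$ of them sum to at most $2\alpha n+x$ for all $n$.

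**The divergence.** Let $D_\beta(g,f)=\int g\,[S_\beta(g,\cdot)-S_\beta(f,\cdot)]$. It is nonnegative and vanishes only for $f=g$ [4]. Since $\beta\le1$, it is convex in $f$. With $\psi=f^\beta-g^\beta$,
$$S(f,y)-S(g,y)=\beta^{-1}\Big(\psi(y)-\int\psi g\Big)-D_\beta(g,f).\tag{4}$$

For $|I|\ge n_0$, the design assumptions give
$$\sum_{i\in I}\min(1,|X_i\nu|^2)\ge c|I|\min(1,|\nu|^2).\tag{5}$$
Indeed, for $|\nu|\le1$ each summand is at least $c|X_i\nu|^2$, and the left side is nondecreasing along rays.

For $\beta'\in\{\beta_{\rm p},\beta_{\rm rlm}\}$, $\theta^*\in\Theta_0$, $|I|\ge n_0$ and all $\theta$, we have
$$\sum_{i\in I}D_{\beta'}(f_{\theta^*,i},f_{\theta,i})\ge c|I|\,(1+\tau^{d\beta'/2})\min(1,|\theta-\theta^*|^2).\tag{6}$$
To see this, rescale to $\tau^*=1$ and consider
$$(\nu,\tau)\mapsto D_{\beta'}\big(\mathcal N(0,I_d),\mathcal N(\nu,I_d/\tau)\big)\big/(1+\tau^{d\beta'/2}).$$
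This function is continuous and vanishes only at $(0,1)$. There the Hessian of the divergence is $\int f^{1+\beta'}\nabla\log f\,\nabla\log f^\top$, which is positive definite. As $(\nu,\tau)$ leaves every compact set, the cross term $\int gf^{\beta'}$ is $o(1+\tau^{d\beta'/2})$, while the other two terms add up to at least $c(1+\tau^{d\beta'/2})$. The function is therefore at least $c\min(1,|\nu|^2+|\tau-1|^2)$. Summing and using (5) gives (6).

**ELBO bounds.** As is usual for variational posteriors [2], we compare $q_I$ with a narrow test law. Put $b(\mu)=b_0+\frac12(\mu-\mu_0)^\top\Sigma_0^{-1}(\mu-\mu_0)$. Under $\pi_0$, the variable $\tau b(\mu)$ is Gamma$(a_0+p/2,1)$. Donsker–Varadhan therefore gives, for $M>1$,
$$\mathrm{ELBO}(q)\le\mathbb E_q\big[L_I(\theta)-(1-1/M)\tau b(\mu)\big]+C\log M.\tag{7}$$

For $\theta^\circ=(\mu^\circ,\tau^\circ)$ and $N\ge2$, let $q^\circ=\mathrm{NIG}(N,N/\tau^\circ,\mu^\circ,\Sigma_0/N)$. Under $q^\circ$ we have $\tau=\tau^\circ\omega$ and $\mu=\mu^\circ+\xi/\sqrt\tau$, with independent $\omega\sim\mathrm{Gamma}(N,N)$ and $\xi\sim\mathcal N(0,\Sigma_0/N)$. The entropy of $\omega$ is $-\frac12\log N+O(1)$, so
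$$\mathrm{KL}(q^\circ\|\pi_0)=\tau^\circ b(\mu^\circ)-a_0\log\tau^\circ+\tfrac{p+1}2\log N+O(1).\tag{8}$$
Uniformly in $y$, $|e_i(\theta,y)-e_i(\theta^\circ,y)|\le C(|\xi|+|\log\omega|)$. Each of $|\xi|$, $|\log\omega|$ and $|\omega^u-1|$ has mean $O(N^{-1/2})$. Hence
$$\mathbb E_{q^\circ}L_I\ge L_I(\theta^\circ)-C|I|(\tau^\circ)^uN^{-1/2}.\tag{9}$$
For nonempty $I$, both versions of $q_I$ satisfy $\mathrm{ELBO}(q_I)\ge\mathrm{ELBO}(q^\circ)-1$.

## B Proof of Theorem 1

The first lemma limits how fast the variance can collapse.

**Lemma 1.** *Suppose that $|I|\le M^{1+u}$ and that $L_I(\theta)\le AM\tau^u$ whenever $\tau\ge\tau_M$. Let $f$ be a predictive density formed from $q_I$. As $M\to\infty$, uniformly in $I$ and the data,*
$$\mathbb E_{q_I}(\tau/\tau_M-1)_+^j\to0\ \ \text{for each } j\ge1,$$
$$\|f\|_\infty^\beta\le CM^\gamma,\qquad \sup_yS(f,y)\le(1+o(1))(1+\gamma)c_*M^\gamma .$$

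*Proof.* Write $n=|I|$ and $q=q_I$, and fix $\eta\in(0,1)$. By (3), $L_I/\tau^u$ is nonincreasing in $\tau$. So for $\tau\ge\tau_M$,
$$\partial_\tau L_I\le uL_I/\tau\le b_0(\tau/\tau_M)^{u-1}.$$
Put $F=L_I-(1-1/M)\tau b(\mu)$. For large $M$, we get $\partial_\tau F\le-c_\eta<0$ on $\{\tau\ge(1+\eta)\tau_M\}$.

*Exact case, including $I=\emptyset$.* The log density is $L_I-\tau b(\mu)+(a_0+p/2-1)\log\tau$ up to a constant. Its $\tau$-derivative is at most $-c_\eta/2$ on the same region. Thus $(\tau-(1+\eta)\tau_M)_+$ is stochastically dominated by an exponential variable of rate $c_\eta/2$.

*Variational case.* Let $\bar F=\sup F$, which is finite. Letting $\tau\to0$ shows $\bar F\ge0$. Choose $\theta^\circ$ with $F(\theta^\circ)\ge\bar F-1$ and $\tau^\circ\le2\tau_M$. Since $|L_I|\le Cn\tau^u$, we have $\tau^\circ b(\mu^\circ)\le Cn\tau_M^u$.

If $\tau^\circ\ge1$, then (8) and (9) with $N=M^2$ give
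$$\mathrm{ELBO}(q)\ge\bar F-Cn\tau_M^u/M-C\log M=\bar F-o(\tau_M).$$
If $\tau^\circ<1$, the same conclusion holds, because $\bar F\le Cn$, a fixed NIG law has ELBO at least $-Cn$, and $n=o(\tau_M)$.

Now (7) gives $\mathbb E_q(\bar F-F)=o(\tau_M)$. For $\tau\ge\tau'=(1+2\eta)\tau_M$ we have $\bar F-F\ge c_\eta\eta\tau_M$, so $q(\tau>\tau')\to0$. A Gamma law with shape at least $1$ has a log-concave survival function. Therefore $q(\tau>x\tau')\le q(\tau>\tau')^x$ for all $x\ge1$.

As $\eta$ is arbitrary, the moment claim follows in both cases. The density bound follows from $\|f\|_\infty\le\mathbb E_q(\tau/2\pi)^{d/2}$.

*The score.* Let $\bar\tau=(1+\eta)\tau_M$, and let $\phi$ be the $\mathcal N(0,I_d/\bar\tau)$ density. Split $f=f_1+f_2$ according to whether $\tau\le\bar\tau$ or $\tau>\bar\tau$. The moment claim gives $\|f_2\|_\infty=o(\phi(0))$. Also, $f_1$ is the convolution of $\phi$ with a subprobability measure, so $x=f_1(y)/\phi(0)\in[0,1]$.

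The function $\phi*\phi^\beta$ is proportional to a wider Gaussian than $\phi$, so $\phi*\phi^\beta\ge(\phi/\phi(0))\int\phi^{1+\beta}$. Consequently
$$\int f_1(z)\,\phi(z-y)^\beta dz\ge x\int\phi^{1+\beta}.$$
Hölder's inequality turns this into $\int f_1^{1+\beta}\ge x^{1+\beta}\int\phi^{1+\beta}$. Hence
$$S(f,y)\le\phi(0)^\beta\big[x^\beta/\beta-x^{1+\beta}(1+\beta)^{-1-d/2}+o(1)\big].$$
The function of $x$ in the bracket increases on $[0,1]$, so $S(f,y)\le(A_\beta+o(1))\bar\tau^v$. Let $\eta\downarrow0$. ∎

The second lemma shows that a tight cluster attains this bound.

**Lemma 2.** *If $|y_i-X_i\mu_0|\le1/\tau_n$ for $s\le i\le s+n$, then, uniformly as $n\to\infty$,*
$$S(\hat f_{s,s+n},y_{s+n})\ge(1-o(1))(1+\gamma)c_*n^\gamma.$$

*Proof.* Let $I=[s,s+n-1]$, $q=q_I$ and $e_i=e_i(\theta,y_i)$. The function $\varphi(x)=x^u/u-x$ is strictly concave with its maximum at $1$, and
$$L_I-b_0\tau=b_0\tau_n\varphi(\tau/\tau_n)-B\tau^u\sum_{i\in I}(1-e_i).$$
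Take $\theta^\circ=(\mu_0,\tau_n)$, where $1-e_i\le C/\tau_n$, and take $N=n$. Then (8) and (9) give $\mathrm{ELBO}(q)\ge b_0\tau_n(\varphi(1)-o(1))$.

Lemma 1 applies with $M=n$, so $\mathbb E_q\tau=O(\tau_n)$. Comparing with (7) for $M=n$ and using $b(\mu)\ge b_0$, we obtain
$$\mathbb E_q[\varphi(1)-\varphi(\tau/\tau_n)]\to0,\qquad \mathbb E_q\Big[(\tau/\tau_n)^u\,\frac1n\sum_{i\in I}(1-e_i)\Big]\to0.$$
Thus $\tau/\tau_n\to1$ in $q$-probability. With $\nu=\sqrt\tau(\mu-\mu_0)$ we have $1-e_i\ge c\min(1,|X_i\nu|^2)-C\sqrt\tau/\tau_n$. So (5) gives $\nu\to0$ in $q$-probability.

It follows that $\hat f_{s,s+n}(y_{s+n})\ge(1-o(1))(\tau_n/2\pi)^{d/2}$. By Jensen's inequality and Lemma 1,
$$\int\hat f_{s,s+n}^{1+\beta}\le(1+\beta)^{-d/2}\,\mathbb E_q(\tau/2\pi)^v\le(1+o(1))(1+\beta)^{-d/2}(\tau_n/2\pi)^v.$$
The score is therefore at least $(A_\beta-o(1))\tau_n^v$. ∎

*Proof of Theorem 1.* By (3), $L_I\le A|I|\tau^u$ for all data. So Lemma 1 applies with $M$ equal to the larger of $|I|$ and a large constant. A new segment of length $n$ thus scores at most $(1+\eta/2)c_*n^{1+\gamma}+Cn$. Each score of the old run is at most $\bar f^\beta/\beta$ in absolute value.

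There are fewer than $2^k$ continuations with a CP. Since $n^{1+\gamma}$ is superadditive, each has weight at most $\exp\{-\Lambda+(1+\eta/2)c_*k^{1+\gamma}+Ck\}$ relative to the continuation without one. As $\gamma>0$, the terms linear in $k$ are at most $(\eta/2)c_*k^{1+\gamma}+C$. This proves the first claim.

For the second, Lemma 2 shows that the segment $[t+1,t+k]$ scores at least $(1-\eta/2)c_*k^{1+\gamma}-C$. Here Lemma 1 bounds the finitely many initial terms. Under the stated condition, the single CP at $t+1$ then outweighs the old run. ∎

## C The Cumulative Score of a Segment

In this section $z_i\sim g_i:=f_{\theta^*,i}$ and $T$ is large. On a fixed ball around $\theta^*$, the $\theta$-derivatives of (3) up to order three are bounded uniformly in $y$ and $i$. In particular,
$$W_I=\sum_{i\in I}\nabla_\theta S_{\beta_{\rm p}}(f_{\theta,i},z_i)\big|_{\theta=\theta^*}$$
is a sum of independent bounded vectors. They are centred, because $\theta^*$ maximizes each expected score.

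Let $\mathcal E$ be the event that, for all intervals $I\subseteq[1,T]$,
$$|W_I|+\sup_\theta\Big|\sum_{i\in I}\big(e_i(\theta,z_i)-\mathbb Ee_i(\theta,z_i)\big)\Big|\le C\sqrt{|I|\log T}.$$
For large $C$, $\mathbb P(\mathcal E)\ge1-T^{-4}$. For $W_I$ this is Hoeffding's inequality with a union bound. For the supremum, $e_i$ is an average of indicators of the sets $\{(X,z):|z-X\mu|^2\le R\}$. These are nonnegativity sets of a finite-dimensional space of polynomials, so they form a VC class. Symmetrization, Sauer's lemma and the bounded-differences inequality give the bound, and require only independence [7].

**Lemma 3.** *There is a constant $K\ge1$ such that the following holds on $\mathcal E$ for every sequence $y$. Suppose $y$ and $z$ differ in $m$ places of $I$, and $n=|I|\ge K(m+\log T)$. Put $\delta=(|W_I|+m)/n+n^{-1/2}$. Then for every $i$, the predictive $f=\int f_{\theta,i}\,dq_I$ satisfies*
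$$\|f^\beta-g_i^\beta\|_\infty\le C\delta,\qquad D_\beta(g_i,f)\le C\delta^2 .$$

*Proof.* We have $n^{-1/2}\le\delta\le CK^{-1/2}$. The constants below do not depend on $K$ once it is large. Write $q=q_I$ and $\bar\rho=\min(1,|\theta-\theta^*|)$.

*Step 1: the shape of $L_I$.* Let $\bar L$ be the expectation of $L_I$ on clean data. On $\mathcal E$, $|L_I-\bar L|\le\zeta n\tau^u$ with $\zeta=CK^{-1/2}$. By (6), $\nabla^2\bar L(\theta^*)\preceq-cnI_{p+1}$. Second differences with step $\zeta^{1/3}$, together with the bound on third derivatives, give
$$\|\nabla^2(L_I-\bar L)(\theta^*)\|\le Cn\zeta^{1/3}.$$
Also $|\nabla L_I(\theta^*)|\le|W_I|+Cm\le Cn\delta$.

Use Taylor's theorem on a small fixed ball around $\theta^*$. Outside that ball, use (6), $|L_I-\bar L|\le\zeta n\tau^u$ and $|L_I|\le Cn\tau^u$. For large $K$ this gives $c_1>0$ such that, for all $\theta$,
$$-Cn(\delta^2+|\theta-\theta^*|^2)\le L_I(\theta)-L_I(\theta^*)\le Cn\delta^2-2c_1n\bar\rho^2.\tag{10}$$

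Take $q^\circ$ with $\theta^\circ=\theta^*$ and $N=n$, so that $\mathbb E_{q^\circ}|\theta-\theta^*|^2\le C/n$. By (8) and (10),
$$\mathrm{ELBO}(q)\ge L_I(\theta^*)-Cn\delta^2-\tfrac{p+1}2\log n.\tag{11}$$
The prior density is bounded near $\theta^*$, so $\int e^{-c_1n\bar\rho^2}d\pi_0\le Cn^{-(p+1)/2}$. With (10) and (11), this yields
$$\log\int e^{L_I+c_1n\bar\rho^2}d\pi_0\le\mathrm{ELBO}(q)+Cn\delta^2.\tag{12}$$

*Step 2: moments.* We show that $\rho=\bar\rho+|\tau-\tau^*|$ satisfies $\|\rho\|_{L^j(q)}\le C_j\delta$ for every $j\ge1$.

In the exact case, (12) reads $\mathbb E_qe^{c_1n\bar\rho^2}\le e^{Cn\delta^2}$. Since $n\delta^2\ge1$, this gives the bound for $\bar\rho$. On $\{\bar\rho<1\}$ we have $\rho\le2\bar\rho$. On the complement, (10) and (11) give
$$\mathbb E_q[\rho^j;\bar\rho=1]\le e^{Cn\delta^2-2c_1n}\,n^{(p+1)/2}\,\mathbb E_{\pi_0}\rho^j\le C_jn^{-j/2}.$$

In the variational case, (12) and Donsker–Varadhan give $\mathbb E_q\bar\rho^2\le C\delta^2$. Hence $q(|\theta-\theta^*|\le C\delta)\ge0.9$. The law of $\tau$ is log-concave, so Borell's lemma gives $\|\tau-\tau^*\|_{L^j(q)}\le C_j\delta$.

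Write $\mu=\bar\mu+\xi/\sqrt\tau$, with $\xi$ centred Gaussian and independent of $\tau$. With probability at least $0.8$, both points $(\bar\mu\pm\xi/\sqrt\tau,\tau)$ lie within $C\delta$ of $\theta^*$. Thus $|\bar\mu-\mu^*|\le C\delta$, and Borell's lemma gives $\|\xi\|_{L^j(q)}\le C_j\delta$. Finally, distinguishing whether $\tau\ge\tau^*/2$ shows that
$$\rho\le C(|\bar\mu-\mu^*|+|\xi|+|\tau-\tau^*|).$$

*Step 3: the predictive.* Smoothness near $\theta^*$ and the bound $C(1+\tau^v)$ elsewhere give
$$\|f_{\theta,i}^\beta-g_i^\beta\|_\infty\le C(\rho+\rho^d),\qquad D_\beta(g_i,f_{\theta,i})\le C(\rho^2+\rho^{2d}).$$
Since $f(y)^\beta$ is the $L^{1/\beta}(q)$ norm of $f_{\theta,i}(y)^\beta$, the first claim follows from the triangle inequality in that space. The second follows from convexity of $D_\beta(g_i,\cdot)$. ∎

Now assume $\varepsilon\le1/(2K)$, and define
$$n_1=\lceil2K(k+\log T)\rceil,\qquad w=\Big\lceil\frac{40n_1}{\log n_1}\Big\rceil,\qquad G(s,t)=\sum_{i=s}^t\big[S(\hat f_{s,i},y_i)-S(g_i,y_i)\big].$$
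For a start $s$, let $m_1=|O\cap[s,s+n_1)|$. Indices beyond $T$ are ignored. Under (2),
$$m_1\le(1+C\varepsilon)k+C\varepsilon\log T,\qquad w\le C\ell_T+Ck/\log\log T.\tag{13}$$

**Lemma 4.** *Fix $s$ and an adapted sequence $y$. Outside an event of probability $T^{-3}$, if (2) holds for all intervals starting at $s$, then for all $t\in[s,T]$,*
$$-C(m_1+w)^{1+\gamma}-C\varepsilon^2(t-s)\le G(s,t)\le(1+o(1))\,c_*(m_1+Cw)^{1+\gamma}+C\varepsilon^2(t-s).$$
*The $o(1)$ is uniform as $T\to\infty$.*

*Proof.* Call $i$ *early* if $i-s<n_1$, and *late* otherwise. Since $\log T\le n_1=o(w^{1+\gamma})$, errors of order $n_1$ can be absorbed into the stated bounds.

*Step 1: clean points do not cluster.* We claim that with probability at least $1-T^{-4}$, no $\mu$ satisfies $|z_i-X_i\mu|\le n_1^{-1/4}$ for $w$ early indices.

Fix $w$ indices, and project their stacked Gaussian noise onto the orthogonal complement of the range of their stacked regressors. This space has dimension at least $wd-p\ge w/2$. If such a $\mu$ exists, the projection has norm at most $\sqrt w\,n_1^{-1/4}$. By the volume of a ball, this has probability at most $(Cn_1^{-1/4})^{w/2}$. There are at most $(en_1/w)^w\le(e\log n_1)^w$ index sets. The total probability is at most $n_1^{-w/10}\le T^{-4}$, which proves the claim.

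Let $I=[s,s+n)$ with $n<n_1$ contain $m$ outliers, and let $\tau\ge n_1$. By the claim, all but $m+w$ indices of $I$ have $e_i\le e^{-\beta_{\rm p}\sqrt{n_1}/2}\le\kappa/2$. By (3), it follows that $L_I\le A(m+w)\tau^u$, and that $L_I\le0$ if $n\ge2(m+w)/\kappa$.

Put $M_0=n_1^{1/(1+u)}$. For large $T$ we have $M_0\le w$ and $\tau_{M_0}\ge n_1$. So Lemma 1 applies to $I$ with $M=m+w$, and also with $M=M_0$ when $n\ge2(m+w)/\kappa$.

*Step 2: early terms.* The early terms $|S(g_i,y_i)|$ sum to $O(n_1)$. By Step 1,
$$\sum_{i\text{ early}}\|\hat f_{s,i}\|_\infty^\beta\le C(m_1+w)^{1+\gamma}+Cn_1M_0^\gamma\le C(m_1+w)^{1+\gamma}.$$
This gives the lower bound for the early part.

For the upper bound, the $j$-th outlier scores at most $(1+o(1))(1+\gamma)c_*(j-1+w)^\gamma$. The early outliers together score at most $(1+o(1))c_*(m_1+w)^{1+\gamma}$.

For the clean points, fix an integer $0\le m\le T$. Put $H=C(m+w)^\gamma$ and $Y_i=\min(H,\hat f_{s,i}(z_i)^\beta)$. Jensen's inequality gives $\mathbb E[Y_i\mid\mathcal F_{i-1}]\le\|g_i\|_\infty^\beta\le C$, and convexity gives $H^{Y_i/H}\le1+Y_i$. Hence
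$$\mathbb E\exp\Big\{\frac{\log H}H\sum_{i\text{ early}}Y_i\Big\}\le e^{Cn_1}.$$
Since $\log H\ge c\log n_1$, Markov's inequality gives $\sum Y_i\le CHw$ with probability at least $1-T^{-5}$. Take a union bound over $m$ and then set $m=m_1$, for which the truncation is inactive. The clean early points thus score at most $Cw(m_1+w)^\gamma$. This is absorbed by enlarging the constant in $(m_1+Cw)^{1+\gamma}$.

*Step 3: late terms.* For late $i$, (2) and the choice of $n_1$ make Lemma 3 applicable to $[s,i)$. Call the resulting radius $\delta_i$, and let $\psi_i=\hat f_{s,i}^\beta-g_i^\beta$. The variables $\psi_i(z_i)-\int\psi_ig_i$ are martingale differences with predictable bounds $2\|\psi_i\|_\infty$. By (4) and (M1) with $\lambda=1$, the late part of $G(s,t)$ is at most
$$C\Big(\log T+\sum_i\delta_i^2+\sum_{i\in O}\delta_i\Big)\tag{14}$$
in absolute value, where the sums run over late $i\le t$.

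Put $N_l=2^ln_1$, $W_n=W_{[s,s+n)}$ and $V_l=N_l^{-1/2}\max_{n\le N_{l+1}}|W_n|$. Let $U_0=V_0$, and for $l\ge1$ let
$$U_l=N_l^{-1/2}\max_{N_l<n\le N_{l+1}}|W_n-W_{N_l}|.$$
These $O(\log T)$ variables are independent, and $\mathbb Ee^{cU_l^2}\le2$ by Hoeffding's maximal inequality. So $\sum U_l^2\le C\log T$ with probability at least $1-T^{-4}$. Since $V_l\le\sum_{j\le l}2^{(j-l)/2}U_j$, Young's convolution inequality gives $\sum V_l^2\le C\log T$.

On the block $N_l\le i-s<N_{l+1}$,
$$\delta_i\le\bar\delta_l:=(V_l+1)N_l^{-1/2}+k/N_l+2\varepsilon,$$
and the block contains at most $k+2\varepsilon N_l\le N_l\bar\delta_l$ outliers. Each sum in (14) is therefore at most
$$\sum_{l:\,N_l\le t-s}N_l\bar\delta_l^2\le C\big(\log T+k^2/n_1+\varepsilon^2(t-s)\big)\le C\big(n_1+\varepsilon^2(t-s)\big).$$
The failure probabilities, including that of $\mathcal E$, add up to $O(T^{-4})$. ∎

## D Proof of Theorem 3

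*Proof.* Write $g_i=f_{\theta^*,i}$, $g_i'=f_{\theta',i}$ and $E=(k+\ell_T+\varepsilon\log T)^{1+\gamma}$. Let $\zeta=c_0+C_0^{-1/2}$, which we will take small. The constants $c,C$ below do not depend on $\zeta$.

For large $T$ we have $k+\log T\le E$ and $\Lambda+E\le n\Delta^2/C_0$. By compactness of $\Theta_0$,
$$\Delta\le C,\qquad \|g_i-g_i'\|_1+\|g_i^\beta-g_i'^\beta\|_\infty\le C\Delta.$$
Keeping only the segmentation with a single CP at $t_0+1$ gives
$$\log\Omega_{t_0+n}\ge-\Lambda+\sum_i\big[S(\hat f_{t_0+1,i},y_i)-S(g_i',y_i)\big]+\sum_i\big[S(g_i',y_i)-S(\hat f_{1,i},y_i)\big],$$
with sums over $t_0<i\le t_0+n$. By Lemma 4 for $\theta'$ and (13), the first sum is at least $-C(E+\varepsilon^2n)\ge-C\zeta n\Delta^2$.

For the second sum, couple each post-change $z_i$ maximally with some $\tilde z_i\sim g_i$, independently over $i$. Set $\tilde z_i=z_i$ for $i\le t_0$. By (M2), with probability at least $1-T^{-3}$ the two sequences differ in at most $C(\Delta n+\log T)$ places up to $t_0+n$. For small $\zeta$, Lemma 3 then applies to $[1,i)$ with clean sequence $\tilde z$ and radius
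$$\delta\le C\Big(\sqrt{\frac{\log T}{t_0}}+\varepsilon+\frac{k+\Delta n+\log T}{t_0}\Big)\le C\zeta\Delta .$$
So $\|\hat f_{1,i}^\beta-g_i^\beta\|_\infty\le C\zeta\Delta$ and $\|\hat f_{1,i}^\beta-g_i'^\beta\|_\infty\le C\Delta$. Integrating (4) against $g_i'$ gives
$$D_\beta(g_i',\hat f_{1,i})=D_\beta(g_i',g_i)+D_\beta(g_i,\hat f_{1,i})-\frac1\beta\int(\hat f_{1,i}^\beta-g_i^\beta)(g_i'-g_i)\ge D_\beta(g_i',g_i)-C\zeta\Delta^2 .$$

Now apply (4) with $g=g_i'$, then (6), then (M1) with $\lambda=(\log T/(n\Delta^2))^{1/2}$. The second sum is at least
$$(c-C\zeta)n\Delta^2-C\Delta\sqrt{n\log T}-C\Delta(k+\varepsilon n)\ge(c-C\zeta)n\Delta^2 .$$
For small $c_0$ and large $C_0$, we conclude that $\log\Omega_{t_0+n}\ge cn\Delta^2/2\ge\log T$. The failure probability is $O(T^{-3})$. ∎

**Remark.** The proof uses (2) only for intervals starting at $1$ or $t_0+1$. If these constraints hold only on some event, the conclusion holds on that event, up to probability $1/T$.

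## E Proof of Theorem 2

*Proof.* Distinguishing whether $\varepsilon\le1/\log\log T$ shows that
$$(\varepsilon\log T)^{1+\gamma}\le\ell_T^{1+\gamma}+o(\varepsilon^2T).\tag{15}$$
Also $\log T=o(\ell_T^{1+\gamma})$.

**Sufficiency.** With probability at least $1-T^{-2}$, Lemma 4 holds for all $s$. Let $\Gamma=\max_{s\le t}G(s,t)$ and $\Gamma_1=\max_t|G(1,t)|$.

The terms $S(g_i,y_i)$ are the same in all segmentations. By (1), a segmentation with $J\ge1$ CPs therefore has weight
$$\exp\Big\{-J\Lambda+\sum_{j=0}^JG(s_j,s_{j+1}-1)-G(1,t)\Big\}\le e^{-J(\Lambda-\Gamma)+2\Gamma_1}$$
relative to the one without CPs. There are at most $T^J$ of them. Hence
$$\Lambda\ge\Gamma+2\Gamma_1+3\log T\quad\Longrightarrow\quad\Omega_t\le\sum_{J\ge1}T^{-2J}\le1/T\ \text{ for all }t\le T.$$
By Lemma 4, (13) and (15), both $\Gamma$ and $\Gamma_1$ are at most $CQ$. This proves (i).

In the setting of (iii), $w+\varepsilon\log T=o(k)$, so $\Gamma\le(1+o(1))c_*k^{1+\gamma}$. The clean start gives $m_1=0$ for $s=1$, so $\Gamma_1=o(k^{1+\gamma})$. This proves the first half of (iii).

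**Necessity.** We treat the three terms of $Q$ in turn.

*Case 1: a burst.* Suppose $k\ge\ell_T$ and $\Lambda\le(1-\eta)c_*k^{1+\gamma}$. Set $y_i=X_i\mu_0$ for the last $k$ indices. Since $k=o(T)$, Lemma 3 shows that on $\mathcal E$ the run started at $1$ scores $O(k)$ on them. By Lemmas 1 and 2, a run started at $T-k+1$ scores at least $(1-o(1))c_*k^{1+\gamma}$. So
$$\log\Omega_T\ge(\eta-o(1))c_*k^{1+\gamma}\ge\log T.$$
This also proves the second half of (iii).

*Case 2: no outliers.* Let $k'=\lfloor c_2\ell_T\rfloor$. A block of $k'$ clean observations satisfies $|z_i-X_i\mu_0|\le1/\tau_{k'}$ throughout with probability at least
$$(c\tau_{k'}^{-d})^{k'}\ge e^{-Ck'\log k'}\ge T^{-1/2},$$
provided $c_2$ is small. With probability tending to one, one of the disjoint blocks in $(T/2,T]$ has this property. At its last index $t$, the argument of Case 1 gives $\log\Omega_t\ge(1-o(1))c_*k'^{1+\gamma}-\Lambda$. This exceeds $\log T$ if $\Lambda\le c\ell_T^{1+\gamma}$ with $c$ small.

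*Case 3: sparse outliers.* Suppose $\Lambda+\ell_T^{1+\gamma}\le c_4\varepsilon^2T$, with $c_4$ chosen below. Disguising a small change as contamination is a standard device [8, 13, 14]. We thin the replacements so that (2) holds even for $k=1$.

Let $t_0=\lfloor T/2\rfloor$, $\Delta=c_3\varepsilon$ and $\theta'=(\mu^*,\tau^*+\Delta)$, and enlarge $\Theta_0$ slightly to contain $\theta'$. For $i>t_0$, the adversary draws $z_i'\sim f_{\theta',i}$, maximally coupled with $z_i$ and independently over $i$. For $i\le t_0$, put $z_i'=z_i$. Indices belong to $R=\{i:z_i'\ne z_i\}$ independently, each with probability at most $\alpha=C\Delta$.

Let $H=\lceil1/\varepsilon\rceil$. The adversary outputs $z_i'$ if $i\in R$ and $R\cap(i-H,i)=\emptyset$, and outputs $z_i$ otherwise. Its outliers are at least $H$ apart, so it is a $(1,\varepsilon)$-adversary.

Now view $y$ as a contaminated version of $z'$, with outlier set $O'=R\setminus O$. Given the earlier elements of $R$, the next one lies in $O'$ with probability at most $\alpha H$. For small $c_3$ we have $2\alpha H\le1$. Apply (M2) with $x=\ell_T/2$, once to the indicators of $R$ and once along its elements. With probability tending to one,
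$$|O'\cap(t_0,t_0+n]|\le2\alpha H(2\alpha n+\ell_T/2)+\ell_T/2\le\ell_T+\varepsilon'n\quad\text{for all }n,$$
where $\varepsilon'=4\alpha^2H\le Cc_3\Delta$. There are no elements of $O'$ up to time $t_0$.

Choose $c_3$ so small that $\varepsilon'\le\min(c_0\Delta,\varepsilon)$. By (15), the delay in Theorem 3 for the budget $(\ell_T,\varepsilon')$ is at most $(Cc_4/c_3^2+o(1))T$. For small $c_4$, that theorem and the Remark after its proof apply to the clean stream $z'$. They give $\max_t\Omega_t\ge T$ with probability tending to one.

*Combining the cases.* Let $\Lambda\le c'Q$ with $c'$ small. If Case 2 does not apply, then $\ell_T^{1+\gamma}\le Cc'Q$. So either $k^{1+\gamma}\ge Q/3$ or $\varepsilon^2T\ge Q/3$, and Case 1 (with $\eta=1/2$) or Case 3 applies. This proves (ii). ∎
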